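# A threshold for the (non) convergence of differential evolution with normalized differences

Claude

*Autonomous unpublished manuscript*

**Abstract** Locatelli and Vasile proposed a version of differential evolution (DE) in which difference vectors are rescaled to length $\rho_k$, and some difference vector is required to have cosine at least $\eta_k$, in absolute value, with every coordinate axis. They stated that all gradients in the population tend to zero with probability one if $\rho_k\to0$ and $\sum_k\eta_k\rho_k=\infty$. We show that this is false, even for a polynomial, and we locate the correct threshold for the schedules $\rho_k=k^{-a}$, $\eta_k=\kappa k^{-b}$ with $0<a<1$. Consider coercive functions with finitely many stationary points and a locally $\alpha$-Hölder gradient. If $b>\alpha a$, then in every dimension $d\ge4$, with at least five members and for small $\kappa$, there is such a function on which a member has a nonstationary accumulation point with positive probability. If $b<\alpha a$, and the angle condition is restored when needed by moving members close to a best one, then all gradients tend to zero with probability one, whether or not the series diverges. The case $b=\alpha a$ is left open.

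**Keywords** Differential evolution · Angle condition · Convergence · Counterexample

## 1 Introduction

Differential evolution (DE), due to Storn and Price [12], minimizes a function $f:\mathbb R^d\to\mathbb R$ by perturbing the members of a population with differences of other members. Its theory is surveyed in [11]. The basic method may stagnate [9] or miss the global minimizer [8], and Locatelli and Vasile [10] showed that it may fail even on strictly convex functions.

The same authors looked for remedies which, unlike the addition of noise with full support, leave the search to the moves of DE itself. Their most general remedy has two ingredients. Difference vectors are rescaled to a prescribed length $\rho_k\to0$. Moreover, at each iteration $k$ the population $P_k=(\mathbf x_{1,k},\dots,\mathbf x_{n,k})$ must contain two distinct points such that

$$\frac{|x^h_{i,k}-x^h_{j,k}|}{\|\mathbf x_{i,k}-\mathbf x_{j,k}\|}\ge\eta_k,\qquad h=1,\dots,d.\tag{1}$$

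We call (1) the *angle condition*. The resulting method is the following.

> **Algorithm 1** (normalized DE). Fix $n\ge4$ and $C_R\in(0,1)$, and draw $n$ independent uniform points from a box $D$. For $k=1,2,\dots$:
>
> 1. If (1) fails, *repair* the population, that is, displace some members so that (1) holds. The population after this step is $P_k$.
> 2. Each member $i$ independently draws a uniform *donor* $j\in\{1,\dots,n\}$, a uniform ordered *pair* $i_1\ne i_2$, and a *mask* $S\subseteq\{1,\dots,d\}$ which contains each coordinate independently with probability $C_R$.
> 3. With $\mathbf u=(\mathbf x_{i_2,k}-\mathbf x_{i_1,k})/\|\mathbf x_{i_2,k}-\mathbf x_{i_1,k}\|$, its candidate $\mathbf v$ has $v^h=x^h_{j,k}+\rho_ku^h$ for $h\in S$, and $v^h=x^h_{i,k}$ otherwise. There is no candidate if $\mathbf u$ is undefined.
> 4. Simultaneously, each member is replaced by its candidate if $f(\mathbf v)<f(\mathbf x_{i,k})$.

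The only restriction on the indices is $i_1\neq i_2$. This is the rule of [14], on which the convergence proofs in [10] rely. A member with an empty mask is called *idle*. As in the algorithm displayed in [10], the box enters only through the initialization.

Theorem 3.2 of [10] concerns continuously differentiable functions with no stationary point on the boundary of $D$. It states that (1) and

$$\sum_{k}\eta_k\rho_k=\infty\tag{2}$$

imply

$$\|\nabla f(\mathbf x_{i,k})\|\to0,\quad i=1,\dots,n,\quad\text{with probability one.}\tag{3}$$

The proof obtains an expected decrease of order $\eta_k\rho_k$ at the iterations where a gradient is large. These iterations only form a subsequence, along which the series (2) may converge. We show that this gap cannot be filled, and we determine what should replace (2) for the schedules

$$\rho_k=k^{-a},\qquad\eta_k=\kappa k^{-b},\qquad0<a<1,\quad b\ge0,\quad0<\kappa\le d^{-1/2}.\tag{4}$$

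For $0<\alpha\le1$, let $\mathcal C_\alpha$ be the class of continuously differentiable functions on $\mathbb R^d$ which are coercive, have finitely many stationary points, and have a locally $\alpha$-Hölder gradient. Condition (2) reads $a+b\le1$. We prove that, for $d\ge4$ and $n\ge5$, the dividing line for (3) over $\mathcal C_\alpha$ is instead $b=\alpha a$. Above this line (3) can fail for small $\kappa$, whatever the repair rule. Below it (3) holds, provided that repairs place the displaced members close to a best one. For Lipschitz gradients, therefore, what matters is whether the angle bound decays more slowly than the step length.

We know of no earlier correction of [10, Theorem 3.2]. The closest work concerns direct search. For pattern search, Torczon [13] proved $\liminf\|\nabla f\|=0$, and the full limit under further assumptions. Audet [1] showed by examples that nonstationary accumulation points do occur on $C^1$ functions. His examples exploit the freedom which that framework leaves to the user, whereas here the draws are random and the directions come from the population, so that every possible draw has to be controlled. Huang and Zhang [7] prove non convergence of probabilistic direct search when the hypothesis of its convergence theory is violated. In our example the published hypotheses hold. Finally, the stochastic three points method also uses prescribed step lengths, but has a single iterate and a fixed distribution of directions. Its gradients tend to zero almost surely when $f$ is bounded below, $\nabla f$ is Lipschitz, $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$ [5].

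Section 2 contains the counterexample, Sect. 3 the convergence theorem, and Sect. 4 some open cases.

Throughout, $\ell_k=\lceil\log^2k\rceil$, and $\mathcal F_k$ is the $\sigma$-algebra of the history up to $P_k$. There is a constant $\pi>0$ such that any prescription of all the draws of one iteration has conditional probability at least $\pi$. We use the conditional Borel–Cantelli lemma [4, Chap. 4] in the following form, obtained by applying it to each residue class modulo $T$.

**(BC)** Let $T$ be fixed, $A_k\in\mathcal F_k$ and $B_k\in\mathcal F_{k+T}$. Suppose that $\mathbb P(B_k\mid\mathcal F_k)\ge\pi^T$ on $A_k$. Then, almost surely, if infinitely many $A_k$ occur, so do infinitely many $A_k\cap B_k$.

## 2 A non convergence result for normalized DE

**Theorem 2.1** *Let $d\ge4$, $n\ge5$, $C_R\in(0,1)$, $0<a<1$, $0<\alpha\le1$ and $b>\alpha a$. There are a function $f\in\mathcal C_\alpha$, which is a polynomial if $\alpha=1$, and a box $D$ containing all its stationary points in the interior, with the following property. For the schedules (4) with any sufficiently small $\kappa$, there is a positive probability that in Algorithm 1*

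- *the angle condition holds at every iteration without any repair, and no candidate leaves $D$;*
- *the sequence $\mathbf x_{1,k}$ has exactly two accumulation points, at one of which $\|\nabla f\|=1$.*

For instance, $a=1/4$ and $b=1/2$ satisfy (2) and give a polynomial counterexample to [10, Theorem 3.2]. Since $\alpha$ may be small, among $C^1$ functions there is a counterexample for every $b>0$.

The idea is as follows. Each member oscillates in its own well, and all wells have the same depth. Differences between the wells provide short steps in single coordinates, while any attempt to enter another member's well overshoots. Member 1 has a second well, whose bottom slopes in the last coordinate. From there it has access to a finer step in coordinate 2. Having used that step, it prefers the first well again, until the decrease of $\rho_k$ reverses the preference. In the last coordinate all steps are $o(\rho_k^{1+\alpha})$, so during a visit member 1 descends the slope by too little to affect these comparisons.

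### The function

If $\alpha$ is irrational, we replace it by a rational number between $\alpha$ and $\min\{1,b/a\}$. Put $\theta=(1+\alpha)/2$. Choose positive integers $\nu$ and $m$, with $m$ odd, and then $\delta\in(0,0.01]$ and $\mu$, such that

$$\alpha<\gamma:=\frac{2\nu}m<\frac ba,\qquad\Big(\frac{1+7\delta}{1-7\delta}\Big)^{2\nu}\le\frac32,\qquad\mu=\frac{\delta}{10^5d}.\tag{5}$$

We write vectors as $(p,q,\mathbf z,y)$ with $\mathbf z\in\mathbb R^{d-3}$, and $\mathbf 1$ is the vector of ones in $\mathbb R^{d-3}$. For a small $\varepsilon>0$, define the *centers*

$$\begin{gathered}\mathbf c_1=(-\varepsilon,-\varepsilon^2,\mathbf 0,0),\qquad\mathbf c_0=\mathbf c_1+10\varepsilon\mathbf e_3,\qquad\mathbf c_2=\mathbf 0,\\ \mathbf c_3=(\varepsilon,1,10\varepsilon\mathbf 1,0),\qquad\mathbf c_i=(i,i,i\mathbf 1,0)\quad(4\le i\le n).\end{gathered}$$

Member $i\ge2$ will stay near $\mathbf c_i$, and member 1 near $\mathbf c_0$ or $\mathbf c_1$. Put

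$$s_k=\varepsilon\rho_k/2,\qquad w_k=\rho_k^{1+\gamma}.$$

We often drop the index $k$. The *step* of a pair in coordinate $h$ is $\rho|u^h|$, and it is *long* if it exceeds $4s/\sqrt\mu$. We fix $\varepsilon<0.01$ so small that the following hold whenever the members are close enough to their centers.

**S1** The pair $\{2,3\}$ has a step in $[(2-\delta)s,(2+\delta)s]$ in coordinate 1, and steps in $[19s,21s]$ in coordinates $3,\dots,d-1$.

**S2** The step of $\{1,2\}$ in coordinate 2 is in $[(2-\delta)s,(2+\delta)s]$ if member 1 is near $\mathbf c_1$, and in $[0.19s,0.21s]$ if it is near $\mathbf c_0$.

**S3** Every step in coordinate 1 is at least $(2-\delta)s$. The same holds in coordinate 2 if member 1 is near $\mathbf c_1$.

**S4** Every pair has a long step in coordinate 1 or 2. A pair containing member 4 has long steps in all coordinates $h<d$.

To check this, let $\varepsilon\to0$ in the differences of the centers. We have $\mathbf c_3-\mathbf c_2=\mathbf c_3$ and

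$$\mathbf c_2-\mathbf c_1=\varepsilon(1,\varepsilon,0,\dots,0),\qquad\mathbf c_2-\mathbf c_0=\varepsilon(1,\varepsilon,-10,0,\dots,0).$$

Both $\mathbf c_3-\mathbf c_1$ and $\mathbf c_3-\mathbf c_0$ have the form $(2\varepsilon,1+\varepsilon^2,O(\varepsilon),0)$. In a difference involving some $\mathbf c_i$ with $i\ge4$, the first $d-1$ entries are within a factor 2 of each other. So S1–S4 hold strictly at the centers, and by continuity nearby.

For an offset $\boldsymbol\xi=(p,q,\mathbf z,y)$ from a center, let

$$Q=p^2+\delta q^2+\mu\|\mathbf z\|^2,\qquad Q_0=Q+\frac\delta8(p^2-4q^2).\tag{6}$$

The *energy* of a point is $Q_0$ near $\mathbf c_0$, and $Q$ near any other center. Let $\Gamma$ be the finite grid of points whose $h$-th coordinate, for every $h$, is the $h$-th coordinate of some center. For $\mathbf c\in\Gamma$ define

$$g_{\mathbf c}(\boldsymbol\xi)=\begin{cases}Q_0^\theta+y&\text{if }\mathbf c=\mathbf c_0,\\ Q^\theta+(y^m-p^{2\nu})^2&\text{if }\mathbf c=\mathbf c_4,\\ Q^\theta+y^2&\text{at the other centers},\\ 1&\text{if }\mathbf c\text{ is not a center.}\end{cases}$$

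At a center, we call the second summand the *$y$-term*. Both $Q$ and $Q_0$ are positive definite in $(p,q,\mathbf z)$, so each $g_{\mathbf c}$ has a locally $\alpha$-Hölder gradient.

Take an integer $N$ with $N\min\{1,\gamma\}\ge4\nu+4$. Let $\lambda_{\mathbf c}$ be a polynomial equal to 1 at $\mathbf c$ and to 0 on the rest of $\Gamma$, and let $\omega(\mathbf x)=\prod_{\mathbf c\in\Gamma}\|\mathbf x-\mathbf c\|^{2M}$. Set

$$f(\mathbf x)=\sum_{\mathbf c\in\Gamma}\big(1-(1-\lambda_{\mathbf c}(\mathbf x))^N\big)^Ng_{\mathbf c}(\mathbf x-\mathbf c)+\omega(\mathbf x)\big(\|\mathbf x\|^2+t_0+\mathbf t^T\mathbf x\big).$$

The integer $M\ge N$ is so large that the last term dominates at infinity. Then $f$ is coercive, it is a polynomial if $\alpha=1$, and

$$f(\mathbf c+\boldsymbol\xi)=g_{\mathbf c}(\boldsymbol\xi)+O(\|\boldsymbol\xi\|^N),\qquad\mathbf c\in\Gamma.\tag{7}$$

In particular, $\nabla f(\mathbf c_0)=\mathbf e_d$.

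It remains to choose $(t_0,\mathbf t)$. Off the lines $\mathbf c+\mathbb R\mathbf e_d$, $\mathbf c\in\Gamma$, the function $f$ is smooth. There the affine map $(t_0,\mathbf t)\mapsto\nabla f(\mathbf x)$ is onto, because its linear part sends $(-\mathbf t^T\mathbf x,\mathbf t)$ to $\omega(\mathbf x)\mathbf t$. By the transversality theorem [6, Chap. 2], for almost every $(t_0,\mathbf t)$ the stationary points off these lines are nondegenerate, hence countably many. Fix such a value. On each of the lines $f$ is a nonconstant polynomial, so each line contains finitely many stationary points. The stationary set is thus countable. It is also semialgebraic, since $\theta$ is rational, so it has finitely many connected components [3, Chap. 2]. Hence it is finite, and $f\in\mathcal C_\alpha$.

Let $D$ be any box containing the stationary set and $\Gamma$ in its interior.

### The accepted moves

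All constants are now fixed. Asymptotic notation refers to $k\to\infty$, uniformly over populations and draws. Let $(p_i,q_i,\mathbf z_i,y_i)$ be the offset of member $i$ from its center. A population is *regular* at iteration $k$ if

**R1** every member has energy at most $(1+5\delta)s^2$, and $|p_i|\ge(1-4\delta)s$;

**R2** $y_4=(\tau s)^\gamma$ with $|\tau-1|\le6\delta$;

**R3** $|y_5|\le2w$, and $|y_i|\le2\ell w$ for all $i\ne4$.

It is *nearly regular* if R1 holds with $6\delta$ in place of $5\delta$, R2 holds with $7\delta$ in place of $6\delta$, and $|y_i|\le4\ell w$ for all $i\ne4$.

In a nearly regular population, $|p_i|\le(1+3\delta)s$. Every member and every candidate is within $O(\rho^{\min\{1,\gamma\}})$ of $\Gamma$, so the error in (7) is $O(\rho^{4\nu+4})$. Since $\gamma>\alpha$, a member with energy $E$ has value

$$f=E^\theta+o(s^{2\theta}).\tag{8}$$

There is also a constant $\beta\in(0,1)$ for which the following holds.

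**S5** The step in coordinate $d$ lies in $[\beta w,w]$ if the pair contains member 4. Otherwise it is $O(\rho\ell w)$.

**Lemma 2.1** *Let $k$ be large and $P_k$ nearly regular. Suppose that member $i$ accepts a candidate with donor $j$ and mask $S$. Then:*

1. *The candidate is near a center of member $i$, and its energy exceeds that of member $i$ by at most $o(s^2)$.*
2. *If $S$ contains 1 or 2, then $j=i$. If $S$ contains some $h<d$, then the pair does not contain member 4, and either $j=i$ or $i,j\in\{1,2,3\}$.*
3. *If $d\in S$, then $j=4$ if and only if $i=4$.*

*Proof* Near a point of $\Gamma$ which is not a center, $f=1+o(1)$. So the candidate is near a center. Its last coordinate is at least $-O(\ell w)$. If its energy is $E'$, its value is therefore at least $(E')^\theta-o(s^{2\theta})$, and (8) gives the energy bound.

It follows that the first $d-1$ offsets of the candidate, like those of the donor, are smaller than $2s/\sqrt\mu$ in absolute value. Hence no step in a coordinate $h\in S$, $h<d$, is long. By S4, the mask does not contain both 1 and 2, and if it contains some $h<d$, the pair does not contain member 4.

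The centers of different members differ both in coordinate 1 and in coordinate 2. The candidate keeps one of these coordinates of member $i$, so it is near a center of that member. For $h\in S$, this center agrees with the center of the donor in coordinate $h$. When $j\ne i$ and $h<d$, this is possible only for $h\ge3$ and $i,j\in\{1,2,3\}$. This proves parts 1 and 2.

Suppose now that $d\in S$ and exactly one of $i,j$ equals 4. By part 2, $S=\{d\}$, so the energy does not change. If $j=4$, then $y_i$ changes from $o(\rho^\gamma)$ to a positive number of order $\rho^\gamma$. The $y$-term increases by at least a constant times $\rho^{2\gamma}\ge\rho^{4\nu}$. If $i=4$, then (5) shows that the $y$-term is at most $p_4^{4\nu}/4$ before the move, while it is $(1+o(1))p_4^{4\nu}$ after it. In both cases the increase exceeds the error in (7), and the candidate is rejected. ∎

### Keeping the population regular

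We now describe a fixed finite sequence of draws which restores regularity. In each of its iterations, all members but one are idle.

A *reduction* of member $i$ in a coordinate $h<d$ consists of $2\lceil5/(\delta\sqrt\mu)\rceil$ iterations in which this member draws mask $\{h\}$ and itself as donor. The pair is $\{1,2\}$ if $h=2$, and $\{2,3\}$ otherwise, taken alternately in its two orders.

Suppose that the population is nearly regular during a reduction, and let $\sigma s$ be the upper bound on the step given by S1 or S2. While the offset in coordinate $h$ exceeds $(\sigma/2+\delta/4)s$ in absolute value, the step towards zero shortens it by at least $\delta s/2$. This lowers the energy by a constant times $s^2$, so the step is accepted. The opposite step is rejected. The offset starts below $2s/\sqrt\mu$, so it reaches the stated level during the reduction. By Lemma 2.1, the remaining iterations increase it by at most $o(s)$. According to the coordinate, a reduction thus ends with

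$$|p_i|\le(1+\delta)s,\qquad|q_i|\le(1+\delta)s,\qquad\text{or}\qquad|z_i^{h-2}|\le11s.\tag{9}$$

If member 1 is near $\mathbf c_0$, the second bound improves to $|q_i|\le0.2s$.

Let $W$ be the following sequence of draws, in which unspecified orders are fixed arbitrarily.

**W1** Every member undergoes a reduction in every coordinate $h<d$.

**W2** Member 1 draws mask $\{3\}$, donor 2 and pair $\{2,3\}$.

**W3** Each of members 4 and 5 draws mask $\{d\}$, itself as donor, and pair $\{2,4\}$, once in each order.

**W4** Each member $i\notin\{4,5\}$ draws mask $\{d\}$, donor 5 and pair $\{2,3\}$.

**Lemma 2.2** *Consider Algorithm 1 without repairs. Let $k$ be large and $P_k$ regular. Suppose that $W$ occurs, in consecutive iterations, within the block $k,\dots,k+\ell_k-1$. Whatever the other draws, the population is nearly regular throughout the block, member 1 is near $\mathbf c_1$ at least once, and $P_{k+\ell_k}$ is regular.*

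*Proof* Within the block, $\rho$, $s$ and $w$ vary by a factor $1+O(\ell/k)$.

*Near regularity.* We use induction over the iterations. By S5 and part 3 of Lemma 2.1, in one iteration $\max_{i\ne4}|y_i|$ grows by at most $w$, and $y_4$ changes by at most $w$. So this maximum stays below $(3+o(1))\ell w$, and $\tau$ varies by $o(1)$. Hence (8) remains valid. Function values do not increase, so all energies stay below $(1+5\delta+o(1))s^2$. Finally, if $p_i$ changes, the donor is $i$. By S3 the new value satisfies

$$|p_i|\ge(2-\delta)s-(1+3\delta)s=(1-4\delta)s.$$

*Condition R1.* By (9), after W1 every energy is at most $((1+\delta)^3+121d\mu+o(1))s^2\le(1+4\delta)s^2$. By (8) and the monotonicity of the values, R1 holds at the end of the block.

*The return of member 1.* Suppose that member 1 is near $\mathbf c_0$ after W1. Its candidate in W2 is near $\mathbf c_1$, with an offset of at most $(32+o(1))s$ in coordinate 3. By (6), the energy falls by at least

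$$\Big(\frac\delta8\big((1-4\delta)^2-4\cdot0.2^2\big)-32^2\mu-o(1)\Big)s^2\ge0.09\,\delta s^2,$$

so the candidate is accepted. If member 1 was already near $\mathbf c_1$, it remains there. In either case it is near $\mathbf c_1$ during W3 and W4.

*Condition R2.* If $|\tau-1|\le5\delta$ at some time in the block, then R2 holds at its end. Otherwise $|\tau-1|>5\delta$ throughout, and $\tau-1$ keeps its sign. Since $|p_4|/s$ is within $4\delta$ of 1, the quantity

$$y_4^m-p_4^{2\nu}=(\tau s)^{2\nu}-p_4^{2\nu}$$

has the sign of $\tau-1$ and is of exact order $\rho^{2\nu}$.

By Lemma 2.1, a move of member 4 whose pair contains 4 can be accepted only if it has mask $\{d\}$ and donor 4. Such a move changes $\tau$ by an amount of exact order $\rho$. It changes the $y$-term by an amount of exact order $\rho^{4\nu+1}$, which dominates the error in (7). So it is accepted exactly when it moves $\tau$ towards 1, and this happens at least once in W3. All other moves, together with the variation of $s$, change $\tau$ by $O(\rho^2\ell^2+\ell/k)$ in total. This is $o(\rho)$ because $a<1$. Hence $|\tau-1|$ is smaller at the end of the block than at its beginning.

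*Condition R3.* An accepted move of member 5 with mask $\{d\}$ increases $y_5^2$ by at most $O(\rho^{4\nu+4})$. Since $\gamma\le2\nu$, it increases $|y_5|$ by at most $O(\rho w)$. By Lemma 2.1 and S5, any other accepted move changes $y_5$ by $O(\rho\ell w)$. So the increases of $|y_5|$ over the block add up to $o(w)$.

If $|y_5|\ge w$ at the start of W3, the step towards zero lowers $|y_5|$ by at least $\beta w$. It lowers the $y$-term by at least $\beta w^2\ge\beta\rho^{4\nu+2}$, and is accepted. In every case, the block ends with $|y_5|\le(2-\beta+o(1))w$.

The candidates in W4 have last coordinate at most $3w$ in absolute value, and the members concerned all have the $y$-term $y^2$. Whether or not they accept, we have $\max_{i\ne4}|y_i|\le4w$ after W4. At the end of the block this maximum is at most $(4+\ell)(1+o(1))w\le2\ell w$. ∎

*Proof of Theorem 2.1* We run the algorithm without repairs and show that none is needed on a suitable event. Fix a large $k_0$, and divide the iterations $k\ge k_0$ into consecutive blocks as in Lemma 2.2. Let $G$ be the event that

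- the initial population satisfies R1–R3 with $k=k_0$;
- all members are idle before iteration $k_0$;
- $W$ occurs in every block.

These three events are independent. The first contains a nonempty open set of populations, since R1–R3 hold strictly when $p_i=s$, $y_4=s^\gamma$ and all other offsets vanish. The second has positive probability. If $W$ has length $T$, the third fails with probability at most

$$\sum_{k\ge k_0}(1-\pi^T)^{\lfloor\ell_k/T\rfloor},\tag{10}$$

which tends to zero as $k_0\to\infty$. So $\mathbb P(G)>0$.

On $G$, the population is nearly regular for all $k\ge k_0$, and all candidates lie in $D$. Every component of the unit vector of the pair $\{2,4\}$ is then at least a constant times $\rho_k^\gamma\ge k^{-b}$ in absolute value. Before $k_0$ the population is constant. Thus, if $\kappa$ is small, (1) holds on $G$ for all $k$.

By Lemma 2.2, on $G$ the point $\mathbf c_1$ is an accumulation point of $\mathbf x_{1,k}$, and the only other possible one is $\mathbf c_0$. It remains to show that, almost surely on $G$, member 1 is near $\mathbf c_0$ infinitely often.

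First, with probability one $q_1$ never vanishes. Indeed, fix a finite history of draws and acceptance decisions. The resulting position of member 1 is a function of the initial population which commutes with common translations of all members. Each line of initial populations with direction $(\mathbf e_2,\dots,\mathbf e_2)$ therefore contains at most one population for which this history gives $q_1=0$. The claim follows from Fubini's theorem, since there are countably many histories.

Suppose that $G$ occurs and member 1 eventually stays near $\mathbf c_1$. Since $q_1\to0$ and $q_1\ne0$, this offset changes infinitely often. By Lemma 2.1 and S3, each late change has size at least $(2-\delta)s$. So the event

$$A_k=\{\text{member 1 is near }\mathbf c_1\text{ and }|q_1|\ge0.99s_k\}$$

occurs infinitely often.

Let $B_k$ be the event that the following draws start at iteration $k$. Member 3 undergoes a reduction in coordinate 3. Then member 1 draws mask $\{3\}$, donor 3 and pair $\{2,3\}$, while the others are idle. On $G\cap A_k\cap B_k$, the last candidate is near $\mathbf c_0$, and it lowers the energy by at least

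$$\Big(\frac\delta8\big(4\cdot0.99^2-(1+3\delta)^2\big)-32^2\mu-o(1)\Big)s^2\ge0.3\,\delta s^2.$$

It is therefore accepted. By (BC) this almost surely happens infinitely often, a contradiction. Hence $\mathbf c_0$ is an accumulation point, and $\nabla f(\mathbf c_0)=\mathbf e_d$. ∎

**Remark 2.1** The idle iterations only serve to make $\rho_k$ small. If the counter starts at $k_0$ and the population is regular, the failure has probability at least one minus the sum (10). Under uniform initialization our lower bound is tiny. Like the examples in [10], this one limits what can be proved, and does not describe typical runs.

## 3 Recovering convergence

A positive result needs an assumption on repairs, which are left unspecified in [10]. We call a repair rule *local* if it leaves a best member in place, and puts every displaced member within distance $\rho_k^2$ of that member. Such a rule always exists. It is enough to move one other member to

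$$\mathbf x_{\rm best}+\rho_k^2d^{-1/2}(1,\dots,1).$$

Since differences are normalized, the small size of this displacement does not shorten the steps.

**Theorem 3.1** *Let $d\ge1$, $n\ge4$, $C_R\in(0,1)$ and $f\in\mathcal C_\alpha$. Consider Algorithm 1 with a local repair rule and the schedules (4). If $b<\alpha a$, then with probability one*

$$\|\nabla f(\mathbf x_{i,k})\|\to0,\qquad i=1,\dots,n.$$

Condition (2) is not assumed. For example, for a Lipschitz gradient the theorem applies to $a=0.9$ and $b=0.8$. The hypothesis on $b$ will be used in the form

$$\ell_k\rho_k^\alpha=o(\eta_k).\tag{11}$$

The best value $f_k^*=\min_if(\mathbf x_{i,k})$ is nonincreasing, and we call its limit $f_\infty^*$. Displaced members lie within distance 1 of $\{f\le\max_Df\}$, and all other moves lower the value. So all members stay in a fixed compact set. Let $K$ be a closed ball containing the points within distance 1 of this set. Let $L>0$ bound both $\|\nabla f\|$ and the $\alpha$-Hölder constant of $\nabla f$ on $K$. For a member $\mathbf x$ and $\|\mathbf v\|\le1$,

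$$|f(\mathbf x+\mathbf v)-f(\mathbf x)-\nabla f(\mathbf x)^T\mathbf v|\le L\|\mathbf v\|^{1+\alpha}.\tag{12}$$

For any point $\mathbf z\in\mathbb R^d$, the radius $R_k(\mathbf z)=\max_i\|\mathbf x_{i,k}-\mathbf z\|_\infty$ satisfies

$$R_{k+1}(\mathbf z)\le R_k(\mathbf z)+2\rho_k.\tag{13}$$

By (12), a suitably ordered pair satisfying (1) provides two kinds of moves.

**M1** (coordinate step) Suppose that $|\partial_hf(\mathbf x_{i,k})|\ge\sigma>0$ and that $k$ is large in terms of $\sigma$. With mask $\{h\}$ and donor $i$, member $i$ lowers its value by at least $\sigma\eta_k\rho_k/2$.

**M2** (copy) With the full mask and donor $j$, any member obtains a candidate at distance $\rho_k$ from $\mathbf x_{j,k}$, with value at most $f(\mathbf x_{j,k})+L\rho_k^{1+\alpha}$.

We say that iteration $k$ *offers a leap* if some possible candidate $\mathbf v$ has $f(\mathbf v)<f_k^*-L\rho_k^{1+\alpha}$. This event belongs to $\mathcal F_k$. For such a candidate,

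$$\mathbb P\big(\|\mathbf x_{i,k+2}-\mathbf v\|\le2\rho_k\text{ for all }i\ \big|\ \mathcal F_k\big)\ge\pi^2.\tag{14}$$

Indeed, let one member take $\mathbf v$ while the others are idle. It becomes the unique best member, so a repair can only bring members within $\rho_{k+1}^2$ of it. At iteration $k+1$, let this member and the displaced ones be idle, and let the rest copy $\mathbf v$. By M2 they all accept. A further repair adds at most $\rho_{k+2}^2$ to the distances.

The first lemma is the reason why (2) can be dropped. Away from stationary points, the population can create a difference vector parallel to an axis, and so gain an amount of order $\rho_k$ rather than $\eta_k\rho_k$.

**Lemma 3.1** *Let $|\partial_hf|\ge\sigma>0$ on the cube $\{\|\mathbf x-\mathbf z\|_\infty\le r\}$. If $k$ is large in terms of $\sigma$ and $R_k(\mathbf z)+4\rho_k\le r$, then*

$$\mathbb P\big(f_{k+3}^*\le f_k^*-\sigma\rho_{k+2}/2\ \big|\ \mathcal F_k\big)\ge\pi^3.$$

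*Proof* By (13), the populations $P_k,P_{k+1},P_{k+2}$ lie in the cube. Take a pair satisfying (1), with unit vector $\mathbf u$, and keep its two members idle at iterations $k$ and $k+1$. Since $\eta_k$ is nonincreasing, there is no repair at iterations $k+1$ and $k+2$.

Take two further members $i,j$ with $f(\mathbf x_{i,k})\le f(\mathbf x_{j,k})$, and put $\mathbf x=\mathbf x_{i,k}$. We prescribe two iterations after which members $i$ and $j$ differ by a nonzero multiple of $\mathbf e_h$. Members which are not mentioned are idle.

Suppose first that $|\nabla f(\mathbf x)^T\mathbf u|>L\rho_k^\alpha$. By (12), $f(\mathbf x+\rho_k\mathbf u)<f(\mathbf x)$ for a suitable order of the pair. Let both $i$ and $j$ take this point. At iteration $k+1$, let $i$ make a coordinate step.

Suppose instead that $|\nabla f(\mathbf x)^T\mathbf u|\le L\rho_k^\alpha$. Let $i$ make a coordinate step, to a point $\mathbf x'$. Then

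$$f(\mathbf x')\le f(\mathbf x_{j,k})-\sigma\eta_k\rho_k/2,\qquad|\nabla f(\mathbf x')^T\mathbf u|\le2L\rho_k^\alpha.$$

Order the pair so that $\partial_hf(\mathbf x')u^h\ge\sigma\eta_k$. At iteration $k+1$, both members draw this pair and donor $i$. Member $j$ draws the full mask, and member $i$ draws all coordinates except $h$. By (11) and (12),

$$f(\mathbf x'+\rho_{k+1}\mathbf u)\le f(\mathbf x')+3L\rho_k^{1+\alpha}<f(\mathbf x_{j,k}),$$

$$f\big(\mathbf x'+\rho_{k+1}(\mathbf u-u^h\mathbf e_h)\big)\le f(\mathbf x')+\rho_{k+1}(3L\rho_k^\alpha-\sigma\eta_k)<f(\mathbf x').$$

Both candidates are accepted, and they differ by $\rho_{k+1}u^h\mathbf e_h$.

In either case, at iteration $k+2$ a best member can use the pair $\{i,j\}$ to move by $\pm\rho_{k+2}\mathbf e_h$. With the correct sign it gains at least $\sigma\rho_{k+2}/2$. ∎

Next we treat the members whose value is close to the best one.

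**Lemma 3.2** *Let $\sigma>0$. With probability one, there are only finitely many $k$ at which some member satisfies*

$$\|\nabla f(\mathbf x_{i,k})\|_\infty\ge\sigma\quad\text{and}\quad f(\mathbf x_{i,k})\le f_k^*+\sigma\eta_k\rho_k/4.\tag{15}$$

*Proof* Choose $r\in(0,d^{-1/2}]$ with $L(r\sqrt d)^\alpha\le\sigma/2$. Suppose that $\mathbf z=\mathbf x_{i,k}$ satisfies (15) and that $k$ is large. For some $h$ we have $|\partial_hf(\mathbf z)|\ge\sigma$, and then $|\partial_hf|\ge\sigma/2$ on the cube of radius $r$ about $\mathbf z$.

By M1 and (11), the coordinate step of member $i$ is a leap. By (14), the event $R_{k+2}(\mathbf z)\le3\rho_k$ has conditional probability at least $\pi^2$.

Let $k'$ be the largest integer with $\sum_{j=k}^{k'}\rho_j\le r/4$. On the above event, (13) shows that Lemma 3.1 applies, with $\sigma/2$, at each of the iterations $j=k+2,k+5,\dots$ up to $k'$. The sum of $\rho_{j+2}$ over these iterations is $r/12+O(\rho_k)\ge r/13$. Adding the expected decreases gives

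$$\mathbb E[f_k^*-f_\infty^*\mid\mathcal F_k]\ge\pi^5\sigma r/52.$$

The left side equals $f_k^*-\mathbb E[f_\infty^*\mid\mathcal F_k]$. Since $f_\infty^*$ is bounded, the martingale convergence theorem [4, Chap. 4] shows that this tends to zero almost surely. So (15) holds only finitely often. ∎

In the example of Sect. 2, member 1 lags behind the best value by much more than $\eta_k\rho_k$. Under (11), such a lag requires a recent leap.

**Lemma 3.3** *Let $\sigma>0$. With probability one, the following holds for all large $k$. If $\|\nabla f(\mathbf x_{i,k})\|_\infty\ge\sigma$ for some $i$, then one of the iterations $k-\ell_k,\dots,k-1$ offers a leap.*

*Proof* Put $k^-=k-\ell_k$. With probability at least $1-(1-\pi)^{\ell_k}$, at one of these iterations all members draw the move M2 with a best member as donor. By the Borel–Cantelli lemma, almost surely this happens for all large $k$.

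After that iteration, whether or not the candidates are accepted, all values are at most $f_{k^-}^*+L\rho_{k^-}^{1+\alpha}$. Later moves and local repairs preserve this bound.

If iteration $j$ offers no leap, then $f_{j+1}^*\ge f_j^*-2L\rho_j^{1+\alpha}$, where the factor 2 accounts for a possible repair. So if none of the $\ell_k$ iterations offers a leap, (11) gives

$$\max_if(\mathbf x_{i,k})-f_k^*\le(2\ell_k+1)L\rho_{k^-}^{1+\alpha}=o(\eta_k\rho_k).$$

For large $k$, Lemma 3.2 then excludes a member with $\|\nabla f\|_\infty\ge\sigma$. ∎

The last step adapts the classical crossing argument for passing from $\liminf$ to $\lim$ (see, e.g., [2]).

*Proof of Theorem 3.1* If only finitely many iterations offer a leap, the conclusion follows from Lemma 3.3, applied to every rational $\sigma>0$. So consider the event that infinitely many do.

Call a leap offered at iteration $k$ *successful* if $P_{k+2}$ has diameter at most $4\rho_k$. By (14) and (BC), almost surely infinitely many leaps are successful.

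Let $Z$ be the finite set of stationary points. By Lemma 3.2, the distance of the best members from $Z$ tends to zero. Fix a rational $r>0$ such that distinct points of $Z$ are more than $3r$ apart in the norm $\|\cdot\|_\infty$, which we use for distances from now on. After every sufficiently late successful leap,

$$R_{k+2}(\mathbf z)<r\quad\text{for some }\mathbf z\in Z.\tag{16}$$

Choose $\sigma>0$ such that $\|\nabla f\|_\infty\ge\sigma$ at all points of $K$ whose distance from $Z$ is at least $r$.

Suppose that $R(\mathbf z)$ exceeds $2r$ at some time after a late occurrence of (16). Before the first such time, let $k$ be the last iteration with $R_k(\mathbf z)<r$. Put $N_k=\lfloor r/(2\rho_k)\rfloor$. By (13),

$$r\le R_j(\mathbf z)\le2r,\qquad j=k+1,\dots,k+N_k.$$

At each of these iterations, some member is at distance at least $r$ from $Z$. Since $N_k$ is of order $k^a$, Lemma 3.3 shows that at least $k^{a/2}$ of the iterations $k+1,\dots,k+N_k-2$ offer a leap. By (16), none of these leaps is successful.

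For a given $k$, the probability that this interval contains at least $k^{a/2}$ offered leaps, all unsuccessful, is at most

$$(1-\pi^2)^{\lfloor k^{a/2}/2\rfloor}.$$

To see this, apply (14) at every second offered leap. These are stopping times at least two iterations apart. The bound is summable in $k$, so almost surely only finitely many $k$ have this property.

Hence $R_k(\mathbf z)\le2r$ for some $\mathbf z\in Z$ and all large $k$. Since $r$ is arbitrarily small, the whole population converges to a stationary point. ∎

**Remark 3.1** If $f$ is strictly convex and coercive, with a locally $\alpha$-Hölder gradient, then $f\in\mathcal C_\alpha$. Under the other hypotheses of Theorem 3.1, the whole population then converges to the minimizer with probability one, even when $\sum_k\eta_k\rho_k<\infty$. The function of Sect. 2 is not convex, and it has no bearing on [10, Theorem 3.1], which concerns strictly convex functions and a constant scale factor.

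## 4 Conclusions

The angle condition and the divergence of $\sum_k\eta_k\rho_k$ do not force the gradients in normalized DE to vanish, even for a coercive polynomial with finitely many stationary points. For the power schedules (4), local repairs and the class $\mathcal C_\alpha$, the relevant comparison is between $\eta_k$ and $\rho_k^\alpha$. The gradients vanish almost surely when $b<\alpha a$. They need not when $b>\alpha a$, $d\ge4$, $n\ge5$ and $\kappa$ is small.

We have not settled the boundary case $b=\alpha a$, nor the range $b>\alpha a$ when $d\le3$ or $n=4$. We also do not know whether Theorem 3.1 extends to functions with infinitely many stationary points.
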